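\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{{\rm E}}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\const}{(\mathrm{const.})}

\begin{document}

\title{Minimax Functional Principal Component Analysis for Manifold-Indexed Data with Unknown Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component analysis of functions on a manifold presupposes a coordinate frame common to all subjects. We study $n$ random functions on a compact $d$-dimensional Riemannian manifold. Each is moved by its own unknown element of a compact isometry group of positive dimension and is then observed with noise at $N$ random locations. The functions are bounded, have Sobolev smoothness $\alpha>1$, and are oriented by a fixed analytic rule that uses low-frequency features and is uniformly nondegenerate. For all $n$ and $N$, we show that the minimax squared $L^2$ risk for the mean, the covariance and a separated leading eigenfunction has exact order
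\[
n^{-1}+(nN)^{-2\alpha/(2\alpha+d)}+\{N\log(e+nN^{1-\alpha-d/2})\}^{-\alpha}+N^{-2\alpha}.
\]
The errors are sub-exponential, and their law may depend on the signal. For Gaussian errors, the order is exact whenever $N\ge\log(en)$. The optimal estimator corrects for registration error without knowing its distribution. Unknown orientations raise the sparse-to-dense threshold on the circle from $n^{1/(2\alpha)}$ to $n^{1/\alpha}/\log n$, but leave it at $n^{d/(2\alpha)}$ when $d\ge2$. With the first term deleted, the formula also gives the minimax rate for shifted curves whose first Fourier coefficient is bounded away from zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

Functional principal component analysis (FPCA) summarizes a sample of random functions by their mean and by the leading eigenfunctions of their covariance. When each of $n$ functions is seen only through $N$ noisy values, a basic question is how large $N$ must be for the data to be as useful as complete trajectories. On an interval, the answer is a phase transition between sparse and dense sampling \citep{Hall2006,Cai2011,Zhang2016,Yan2026}. Below the threshold, pooling over subjects still gives polynomial rates, even for bounded $N$.

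This theory has recently reached curved domains. \citet{Caponera2022} treated the sphere $\mathbb S^2$. \citet{Im2026} treated compact Riemannian manifolds of dimension $d$ and obtained the threshold $N\asymp n^{d/4}$ under two derivatives. Their examples include retinal thickness profiles on the circle $\mathbb S^1$, acoustic responses on $\mathbb S^2$ and neuronal firing rates on ${\rm SO}(3)$. \citet{Nembe2026} studied how rotational invariance of the covariance changes the threshold on the circle.

Each of these three domains has a continuous group of isometries and no distinguished origin. A tilt of the head or of the instrument rotates a subject's entire record. The subjects must then be registered, that is, brought into a common orientation, before they are pooled \citep{Marron2015}. The orientation of a subject has to be learned from that subject's own $N$ measurements, so its error does not decrease with $n$. We ask what remains of the sparse-to-dense theory in this situation.

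Earlier rate results mainly concern a single template observed under random shifts of the circle. \citet{BigotGadat2010} used deconvolution when the shift density is known. \citet{Bontemps2014} obtained logarithmic rates at a fixed noise level when it is unknown. Aligning and averaging is inconsistent when only the number of subjects grows \citep{BigotCharlier2011,Miolane2017}. The closest work is \citet{BigotGendre2013}, who considered Sobolev templates with first Fourier coefficient bounded away from zero. Under further conditions, they proved an upper bound of order $N^{-1}+(nN)^{-2\alpha/(2\alpha+1)}$ and a lower bound given by the second term. These agree only when $n\lesssim N^{1/(2\alpha)}$. Sharp results in multi-reference alignment concern signals of fixed dimension \citep{Bandeira2020} or signals with lower bounds on all their Fourier magnitudes \citep{Dou2024}.

We determine the minimax risk, up to constants and for all $n$ and $N$, on any compact connected manifold without boundary that carries a compact isometry group of positive dimension. The functions may vary across subjects, and the targets include the covariance and the leading eigenfunction. We assume that the functions are bounded with Sobolev smoothness $\alpha>1$, and that a fixed analytic registration rule is nondegenerate on them. The result has a simple interpretation. A single subject can be oriented to precision $N^{-1/2}$, which blurs frequencies above $\sqrt N$. Pooling raises this resolution limit by at most a factor of order $\sqrt{\log n}$, and, for general error laws, never beyond order $N$. The root-$n$ rate requires frequencies up to $n^{1/(2\alpha)}$, which equals $N^{1/d}$ at the usual threshold. Registration therefore moves that threshold when $d=1$ and does not move it when $d\ge2$.

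Our estimator replaces the estimated rotation of each subject by a linear operator that is nearly unbiased for the true inverse rotation. It combines a Taylor expansion with independent subsamples, an idea from the estimation of smooth functionals \citep{Nemirovski2000,Koltchinskii2023}. Here the order of the expansion diverges, and the key estimate is that the variance at frequency $\kappa$ grows only like $\exp\{\const\kappa^2/N\}$. This is the cost of Gaussian deconvolution \citep{Fan1991}, although the registration error has an unknown, subject-specific law on a possibly noncommutative group. For the covariance we use the tensor-product smoothness exploited by \citet{Cai2010}. The lower bounds continue the likelihood to complex rotation angles. One of them hides a relative phase between two frequencies, in the spirit of the moment-matching constructions of \citet{Bandeira2020}.

Section~\ref{sec:method} describes the model and the estimators, and Section~\ref{sec:theory} states the results. All proofs are in the Supplementary Material.

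\section{Methodology}\label{sec:method}

\subsection{Problem setting}

Let $\M$ be a smooth compact connected Riemannian manifold of dimension $d\ge1$ without boundary. We normalize its volume measure $V$ to have mass one, and write $\|\cdot\|_2$ for the norms of $L^2(\M)$ and $L^2(\M^2)$. Let $G$ be a closed subgroup of the isometry group with $\dim G\ge1$. It need not be commutative or transitive. It acts on functions by $(gx)(s):=x(g^{-1}s)$.

Let $X_1,\ldots,X_n$ be independent copies of a random function $X$ with mean $\mu$ and covariance $C$. The data are the pairs $(s_{ij},Y_{ij})$, where
\begin{equation}\label{eq:model}
Y_{ij}=X_i(g_i^{-1}s_{ij})+\epsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,N.
\end{equation}
The orientations $g_i\in G$ are unobserved. They may be deterministic or random, and may depend on $X_1,\ldots,X_n$.

The pairs $(X_i,g_i)$ and $(gX_i,g_ig^{-1})$ generate the same data, so a convention is needed to define $\mu$ and $C$. Let $\mathcal E$ be a $G$-invariant space spanned by finitely many eigenfunctions of the Laplace--Beltrami operator $\Delta_\M$, and let $\Pi$ be the orthogonal projection onto $\mathcal E$. A \emph{registration rule} is a real-analytic map $\gamma:\mathcal U\to G$, defined on a $G$-invariant open set $\mathcal U\subset\mathcal E$, such that
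\[
\gamma(gz)=g\gamma(z),\qquad g\in G,\quad z\in\mathcal U.
\]
A function $x$ is in standard position if $\gamma(\Pi x)={\rm id}$. We fix such a rule and a nonempty compact set $Q\subset\{z\in\mathcal U:\gamma(z)={\rm id}\}$, and we will assume that $\Pi X\in Q$. Compactness of $Q$ is the nondegeneracy condition: it keeps the functions away from configurations on which the rule breaks down.

The main example is least squares alignment to an atlas $\psi\in\mathcal E$ that is fixed by no element of $G$ except the identity:
\[
\gamma(z):=\operatorname*{argmin}_{g\in G}\|z-g\psi\|_2 .
\]
This rule is analytic on a tubular neighborhood of the orbit $G\psi$. For $\M=\mathbb S^2$ and $G={\rm SO}(3)$, one may take $\psi(s)=s_3+s_1s_3$. For rotations of $\mathbb S^1$ and $\psi(\vartheta)=\cos\vartheta$, the rule returns the phase of the first Fourier coefficient. Nondegeneracy then means that the modulus of this coefficient lies in a compact subset of $(0,\infty)$.

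\subsection{Mathematical preliminaries}

Let $\{e_a\}$ be a real orthonormal basis of $L^2(\M)$ with $(1-\Delta_\M)e_a=\kappa_a^2e_a$ and $\kappa_a\ge1$, chosen so that $\mathcal E$ is spanned by $\{e_a:a\in\mathcal A\}$. The Sobolev norm is given by $\|x\|_{H^\alpha}^2:=\sum_a\kappa_a^{2\alpha}\langle x,e_a\rangle^2$. By Weyl's law, for $K\ge1$,
\begin{equation}\label{eq:weyl}
\#\{a:\kappa_a\le K\}\le\const K^d,\qquad
\#\{(a,b):\kappa_a\kappa_b\le K\}\le\const K^d\log(eK).
\end{equation}

We treat $L^2(\M^q)$ for $q=1,2$ together, with $G$ acting on all arguments. For $q=1$, \emph{level} $\kappa$ is the span of the $e_a$ with $\kappa_a=\kappa$. For $q=2$, it is the span of the $e_a\otimes e_b$ with $\kappa_a\kappa_b=\kappa$. The levels are finite-dimensional, mutually orthogonal and $G$-invariant. Let $P_K$ be the projection onto the levels $\kappa\le K$, and let $\|\cdot\|_{[\kappa]}$ be the operator norm on level $\kappa$. Then
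\begin{equation}\label{eq:trunc}
\|x^{\otimes q}-P_Kx^{\otimes q}\|_2\le K^{-\alpha}\|x\|_{H^\alpha}^q .
\end{equation}
An element $\xi$ of the Lie algebra of $G$ acts by differentiation along a vector field of length at most $\const|\xi|$. Denote this action by $\partial_\xi$. Since $\|\nabla x\|_2\le\|x\|_{H^1}$ and $\kappa_a+\kappa_b\le2\kappa_a\kappa_b$,
\begin{equation}\label{eq:generator}
\|\partial_\xi\|_{[\kappa]}\le\const\kappa|\xi|.
\end{equation}
By linearity, \eqref{eq:generator} extends to the complexified Lie algebra.

For $z\in\mathcal U$, the \emph{registration operator} $R(z)$ is the action of $\gamma(z)^{-1}$ on $L^2(\M^q)$. On each level it is an analytic matrix-valued function of $z$, and $R^{(m)}(z)$ denotes its $m$th derivative, an $m$-linear map on $\mathcal E$. Put $Q_r:=\{z\in\mathcal E:\operatorname{dist}(z,GQ)\le r\}$, and fix $r>0$ such that $Q_r\subset\mathcal U$.

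\subsection{Estimation of mean and covariance functions}

Define
\begin{equation}\label{eq:rho}
L:=\log(e+nN^{1-\alpha-d/2}),\qquad
\rho_{n,N}^2:=(nN)^{-2\alpha/(2\alpha+d)}+(NL)^{-\alpha}+N^{-2\alpha}.
\end{equation}
For small constants $c_1,c_2>0$, the expansion order and the frequency cutoff are
\begin{equation}\label{eq:tuning}
\begin{split}
m_0&:=\min\{\lfloor c_1N\rfloor,\lceil\log(en)\rceil\},\\
K&:=\min\bigl\{(nN)^{1/(2\alpha+d)},\,c_2\sqrt{N\min(N,L)}\bigr\}.
\end{split}
\end{equation}
If $N$ is smaller than a constant $N_0$, we set all estimators to zero. Otherwise, take disjoint sets $J_0,\ldots,J_3\subset\{1,\ldots,N\}$ of size $N':=\lfloor N/4\rfloor$.

The set $J_0$ is used to estimate the density $f$ of the locations. With $c_f>0$ a lower bound for $f$, let
\[
\hat f(s):=\max\Bigl\{c_f,\ \frac1{nN'}\sum_{i=1}^n\sum_{j\in J_0}\ \sum_{a:\,\kappa_a^{2\alpha+d}\le nN}e_a(s_{ij})e_a(s)\Bigr\},\qquad
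\eta_{ija}:=\frac{Y_{ij}e_a(s_{ij})}{\hat f(s_{ij})}.
\]

The sets $J_1$ and $J_2$ are used to estimate the registration operator. For an index set $J$, let $\hat z_i(J):=|J|^{-1}\sum_{j\in J}\sum_{a\in\mathcal A}\eta_{ija}e_a$, and write $\hat z_i:=\hat z_i(J_1)$. For each $1\le m\le m_0$, take disjoint subsets $J_{m1},\ldots,J_{mm}$ of $J_2$ of size $\lfloor N'/m\rfloor$. Define
\begin{equation}\label{eq:Rhat}
\hat R_i:=R(\hat z_i)+\sum_{m=1}^{m_0}\frac1{m!}R^{(m)}(\hat z_i)\bigl[\hat z_i(J_{m1})-\hat z_i,\ldots,\hat z_i(J_{mm})-\hat z_i\bigr]
\end{equation}
if $\hat z_i\in Q_r$, and $\hat R_i:=0$ otherwise. The first term is ordinary registration. The other terms correct its bias, and in general the sum is no longer a rotation.

The set $J_3$ is used to estimate the unregistered function and its tensor square:
\[
\hat w_{i1}:=\frac1{N'}\sum_{j\in J_3}\sum_{\kappa_a\le K}\eta_{ija}e_a,\qquad
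\hat w_{i2}:=\frac1{N'(N'-1)}\sum_{\substack{j,k\in J_3\\ j\ne k}}\ \sum_{\kappa_a\kappa_b\le K}\eta_{ija}\eta_{ikb}\,e_a\otimes e_b .
\]
For $q=1,2$, let $\hat\mu_q$ be the projection of $n^{-1}\sum_i\hat R_i\hat w_{iq}$ onto the centered ball of radius $A^q$ in $L^2(\M^q)$, where $A$ is the constant in Assumption~\ref{ass:sampling} below. The mean estimator is $\hat\mu:=\hat\mu_1$.

\subsection{Covariance operator and spectral decomposition}

We identify a kernel with its integral operator. The kernel $\hat\mu_2-\hat\mu\otimes\hat\mu$ is symmetric and has finite rank. The covariance estimator $\hat C$ is obtained by setting its negative eigenvalues to zero. Let $(\lambda_k,\phi_k)$ and $(\hat\lambda_k,\hat\phi_k)$ be the eigenpairs of $C$ and $\hat C$. The eigenvalues are listed in nonincreasing order, the eigenfunctions have unit norm, and signs are chosen so that $\langle\hat\phi_k,\phi_k\rangle\ge0$.

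\section{Asymptotic theory}\label{sec:theory}

We first give upper bounds, then matching lower bounds, and finally the results for a common template. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $\M$, $G$, $\gamma$, $Q$, $r$ and the constants in the assumptions. They never depend on $n$ or $N$.

\subsection{Assumptions}

Fix $\alpha>1$, $A,B>0$ and $0<c_f\le1\le C_f$. Let $\mathcal X$ be the sigma-field generated by all $X_i$ and $g_i$.

\begin{assumption}\label{ass:sampling}
Given $\mathcal X$, the pairs $(s_{ij},Y_{ij})$ are independent, and each $s_{ij}$ has a nonrandom density $f$ with $c_f\le f\le C_f$ and $\|f\|_{H^\alpha}\le C_f$. Moreover,
\[
\E(\epsilon_{ij}\mid\mathcal X,s_{ij})=0,\qquad \E\{\exp(|Y_{ij}|/A)\mid\mathcal X,s_{ij}\}\le2 .
\]
\end{assumption}

\begin{assumption}\label{ass:process}
We have $\E\|X\|_{H^\alpha}^4\le B^4$, and $\Pi X\in Q$ almost surely.
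\end{assumption}

Assumption~\ref{ass:sampling} implies $\|X\|_\infty\le A$. It allows Gaussian errors, binary responses and Poisson counts. Let $\mathcal P$ be the class of all models \eqref{eq:model} that satisfy both assumptions. The next condition is used only for lower bounds, and makes this class nontrivial.

\begin{assumption}\label{ass:rich}
There is $\psi\in Q$ with $\|\psi\|_{H^\alpha}<B$ and $\|\psi\|_\infty<A/2$.
\end{assumption}

By \emph{Gaussian errors} we mean i.i.d.\ $N(0,\sigma^2)$ errors, independent of everything else, for a fixed $\sigma\in(0,A/10]$.

\subsection{Rates of convergence}

Let $\bar X_n:=n^{-1}\sum_iX_i$ and $C_n:=n^{-1}\sum_i(X_i-\bar X_n)^{\otimes2}$. These are the estimators one would use if every function were observed completely, without noise and in standard position.

\begin{theorem}\label{thm:upper}
There are constants $c_1,c_2,N_0$ such that, under Assumptions~\ref{ass:sampling} and~\ref{ass:process} and for all $n,N\ge1$,
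\[
\E\|\hat\mu-\bar X_n\|_2^2+\E\|\hat C-C_n\|_2^2\le\const\rho_{n,N}^2 .
\]
\end{theorem}

\begin{corollary}\label{cor:upper}
In the setting of Theorem~\ref{thm:upper},
\[
\E\|\hat\mu-\mu\|_2^2+\E\|\hat C-C\|_2^2+\E\sup_{k\ge1}|\hat\lambda_k-\lambda_k|^2\le\const(n^{-1}+\rho_{n,N}^2).
\]
If $\lambda_k$ is simple and at distance at least $\Gamma>0$ from the rest of the spectrum, then $\E\|\hat\phi_k-\phi_k\|_2^2\le\const\Gamma^{-2}(n^{-1}+\rho_{n,N}^2)$.
\end{corollary}

\begin{remark}
Smoothness of the paths beyond $H^1$ is used only to bound the truncation error; see \eqref{eq:core}. The bound for $\E\|\hat\mu-\mu\|_2^2$ therefore remains valid if the moment condition in Assumption~\ref{ass:process} is replaced by $\|\mu\|_{H^\alpha}\le B$ and $\E\|X\|_{H^1}^2\le B^2$. For $\alpha=2$, this covers twice continuously differentiable $\mu$ and $C$, the smoothness assumed by \citet{Im2026}.
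\end{remark}

\begin{remark}
The correction terms in \eqref{eq:Rhat} are needed. On $\mathbb S^1$, take $X(\vartheta)=\cos\vartheta$, $\hat f=f=1$ and Gaussian errors, and let $\hat t$ be the error in the phase of $\hat z_i$. With $m_0=0$, the mean of $\langle\hat R_i\hat w_{i1},X\rangle$ is $\|X\|_2^2\,\E(\mathbf 1\{\hat z_i\in Q_r\}\cos\hat t)$. Since $\sqrt N\hat t$ has a nondegenerate normal limit, Fatou's lemma shows that the squared bias is at least of order $N^{-2}$, whatever the values of $n$ and $\alpha$.
\end{remark}

\subsection{Minimax optimality and phase transitions}

Let $\mathcal P_\Gamma$ be the subclass of $\mathcal P$ on which $\lambda_1-\lambda_2\ge\Gamma$. The infima below are over all estimators.

\begin{theorem}\label{thm:minimax}
Suppose that Assumption~\ref{ass:rich} holds, and fix a sufficiently small $\Gamma>0$. For all $n,N\ge1$, each of
\[
\inf_{\tilde\mu}\sup_{\mathcal P}\E\|\tilde\mu-\mu\|_2^2,\qquad
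\inf_{\tilde C}\sup_{\mathcal P}\E\|\tilde C-C\|_2^2,\qquad
\inf_{\tilde\phi}\sup_{\mathcal P_\Gamma}\E\min_\pm\|\tilde\phi\pm\phi_1\|_2^2
\]
is of exact order $n^{-1}+\rho_{n,N}^2$. This remains true if $f\equiv1$ and the $g_i$ are i.i.d.\ from the Haar measure. If $N\ge\log(en)$, it also remains true when only Gaussian errors are allowed.
\end{theorem}

For $n\ge2$, define
\[
N^*:=\begin{cases}n^{1/\alpha}/\log n,&d=1,\\ n^{d/(2\alpha)},&d\ge2,\end{cases}
\qquad N_*:=\min\{N^*,\,n^{2/(2\alpha+d-2)}\}.
\]

\begin{corollary}\label{cor:phase}
In the setting of Theorem~\ref{thm:minimax}, the three minimax risks have the following orders as $n\to\infty$.
\begin{center}
\begin{tabular}{ll}
\toprule
Sampling frequency & Minimax risk\\
\midrule
$N\lesssim\log n$ & $N^{-2\alpha}$\\
$\log n\lesssim N\lesssim N_*$ & $(NL)^{-\alpha}$\\
$N_*\lesssim N\lesssim N^*$, for $d\ge3$ & $(nN)^{-2\alpha/(2\alpha+d)}$\\
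$N\gtrsim N^*$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
They are $O(n^{-1})$ if and only if $N\gtrsim N^*$. With known orientations, the corresponding condition is $N\gtrsim n^{d/(2\alpha)}$ for every $d$. If $N/N^*\to\infty$, then $\|\hat\mu-\bar X_n\|_2+\|\hat C-C_n\|_2=o_p(n^{-1/2})$.
\end{corollary}

For $d\le2$ we have $N_*=N^*$, so there are three regimes. When $\alpha=2$, unknown orientations move the threshold on $\mathbb S^1$ from $n^{1/4}$ to $n^{1/2}/\log n$. On $\mathbb S^2$ it stays at $n^{1/2}$. On ${\rm SO}(3)$ it stays at $n^{3/4}$, and registration already has no effect on the rate once $N\gtrsim n^{2/5}$. By the last assertion of the corollary, above the threshold $\hat\mu$ and $\hat C$ have the same limit laws as in FPCA of completely observed functions \citep{Dauxois1982}.

\subsection{Case of a common template}

Let $\mathcal P_0\subset\mathcal P$ consist of the models in which $X=\mu$ is nonrandom. The orbit of $\mu$ is then defined without any convention, and the natural loss is the square of
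\[
d_G(x,x'):=\min_{g\in G}\|gx-x'\|_2 .
\]

\begin{theorem}\label{thm:template}
Under Assumption~\ref{ass:rich}, for all $n,N\ge1$,
\[
\inf_{\tilde\mu}\sup_{\mathcal P_0}\E\,d_G(\tilde\mu,\mu)^2\asymp\rho_{n,N}^2 .
\]
The last two assertions of Theorem~\ref{thm:minimax} hold here as well.
\end{theorem}

On $\mathbb S^1$, this is the shifted curves problem of \citet{BigotGendre2013}, here with random locations and unrestricted shifts. The known-shift rate is attainable exactly when $n\lesssim N^{\alpha-1/2}$, a larger range than $n\lesssim N^{1/(2\alpha)}$, and the term $N^{-1}$ can be removed. The next result shows that nondegeneracy is essential for this improvement.

\begin{theorem}\label{thm:degenerate}
Let $G$ be the rotation group of $\M=\mathbb S^1$. Suppose that $f\equiv1$, the errors are Gaussian, the $g_i$ are i.i.d.\ uniform and $X=\mu$ is nonrandom. If $N\ge\{\log(en)\}^{2\alpha-1}$, then
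\[
\inf_{\tilde\mu}\sup_{\|\mu\|_{H^\alpha}\le B}\E\,d_G(\tilde\mu,\mu)^2\ge\frac{\const}{N\log(en)} .
\]
\end{theorem}

\begin{remark}
Observations can always be discarded, so the minimax orders are unchanged for subject-specific counts with $N_i\asymp N$ uniformly in $i$. We do not claim that our rate is sharp for purely Gaussian errors when $N<\log(en)$. Unbounded processes are not covered, and neither is the convention that aligns random functions to their own unknown Procrustes mean.
\end{remark}

\newpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

Throughout, $\const$ stands for a positive constant that can change between occurrences. Named constants are written $D_1,D_2,\ldots$.

\section{Properties of the registration operator}

\begin{lemma}\label{lem:deriv}
There is $D_1\ge1$ such that, for all $z\in Q_r$, all levels $\kappa$, all $m\ge1$ and all $v_1,\ldots,v_m\in\mathcal E$,
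\[
\frac1{m!}\bigl\|R^{(m)}(z)[v_1,\ldots,v_m]\bigr\|_{[\kappa]}\le D_1^m\,\kappa\Bigl(1+\frac\kappa m\Bigr)^{m-1}\prod_{l=1}^m\|v_l\|_2 .
\]
\end{lemma}

\begin{proof}
The map $\xi(z,v):=\log\{\gamma(z+v)^{-1}\gamma(z)\}$ is real-analytic near the compact set $Q_r\times\{0\}$ and vanishes at $v=0$. It therefore extends holomorphically to a complex neighborhood of this set. Hence there is $r_0>0$ such that $|\xi(z,v)|\le\const\|v\|_2$ for all $z\in Q_r$ and all complex $v$ with $\|v\|_2\le r_0$.

The formula $R(z+v)=\exp(\partial_{\xi(z,v)})R(z)$ extends $R$ holomorphically on each level. Since $R(z)$ is an isometry, \eqref{eq:generator} gives
\[
\|R(z+v)-R(z)\|_{[\kappa]}\le\const\,\kappa\|v\|_2\exp\{\const\,\kappa\|v\|_2\}.
\]
Apply Cauchy's estimate on the circle of radius $\varrho:=r_0m/(m+\kappa)$, for which $\kappa\varrho\le r_0m$. For a unit vector $v$, this yields
\[
\frac1{m!}\|R^{(m)}(z)[v,\ldots,v]\|_{[\kappa]}\le\const^m\kappa\,\varrho^{1-m}.
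\]
Polarization costs a factor of at most $m^m/m!\le e^m$, which proves the lemma.
\end{proof}

The case $m=1$ shows that, whenever the segment from $z$ to $z'$ lies in $Q_r$,
\begin{equation}\label{eq:lip}
\|R(z)-R(z')\|_{[\kappa]}\le D_1\kappa\|z-z'\|_2 .
\end{equation}

\begin{lemma}\label{lem:orbit}
If $\Pi x,\Pi x'\in Q$ and $\|x\|_{H^1},\|x'\|_{H^1}\le B$, then $\|x-x'\|_2\le\const\,d_G(x,x')$.
\end{lemma}

\begin{proof}
Let $g$ attain $\beta:=d_G(x,x')$. If $\beta>r$, then $\|x-x'\|_2\le2B\beta/r$. Otherwise, the segment from $g\Pi x$ to $\Pi x'$ has length at most $\beta$ and lies in $Q_r$. At its endpoints, $R$ equals $g^{-1}$ and the identity. Thus \eqref{eq:lip} gives $\|g^{-1}x'-x'\|_2\le D_1B\beta$, and so $\|x-x'\|_2\le(1+D_1B)\beta$.
\end{proof}

\section{Proofs for upper bounds}

\subsection{Lemmas for upper bounds}

Let $\E_*$ and ${\rm P}_*$ denote expectation and probability given $\mathcal X$ and the locations indexed by $J_0$. Define
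\[
\varepsilon:=\|\hat f-f\|_2,\quad x_i:=g_iX_i,\quad \tilde x_i:=x_if/\hat f,\quad z_i:=\Pi x_i,\quad\tilde z_i:=\Pi\tilde x_i .
\]
Then $z_i\in GQ$, $\gamma(z_i)=g_i$, $\|\tilde x_i\|_2\le\const$ and $\|\tilde x_i-x_i\|_2\le A\varepsilon/c_f$. For $j\notin J_0$ and every $a$,
\begin{equation}\label{eq:eta}
\E_*\eta_{ija}=\langle\tilde x_i,e_a\rangle,\qquad\E_*\eta_{ija}^2\le\const .
\end{equation}
Each empirical coefficient in $\hat f$ has variance at most $C_f/(nN')$, and taking the maximum with $c_f$ can only reduce the error. Hence, by \eqref{eq:weyl} and \eqref{eq:trunc},
\begin{equation}\label{eq:density}
\E(\varepsilon^2\mid\mathcal X)\le\const(nN)^{-2\alpha/(2\alpha+d)}.
\end{equation}

\begin{lemma}\label{lem:Rhat}
There are $c_1$, $N_0$ and $D_3$ such that the following holds. If $N\ge N_0$, $m_0\le c_1N$ and $\tilde z_i\in Q_{r/2}$, then on every level $\kappa$,
\begin{align}
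\E_*\|\hat R_i-R(\tilde z_i)\|_{[\kappa]}^2&\le\const\frac{\kappa^2}Ne^{D_3\kappa^2/N},\label{eq:Rvar}\\
\|\E_*\hat R_i-R(\tilde z_i)\|_{[\kappa]}^2&\le\const\,4^{-m_0}\frac{\kappa^2}Ne^{D_3\kappa^2/N}.\label{eq:Rbias}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $i$, and put $u:=\kappa^2/N$, $Z:=\|\hat z-\tilde z\|_2$ and $\Omega:=\{Z\le r/2\}$. The variables $\eta_{ja}$, $a\in\mathcal A$, are uniformly sub-exponential. Bernstein's inequality gives
\begin{equation}\label{eq:pilot}
\E_*Z^{2m}\le\{\const m/N\}^m\quad(1\le m\le N),\qquad {\rm P}_*(\Omega^c)\le\const\,e^{-\const N}.
\end{equation}
For fixed $m\le N'$, the vectors $\hat z,\hat z(J_{m1}),\ldots,\hat z(J_{mm})$ are independent with mean $\tilde z$. Each of the last $m$ has total variance at most $\const m/N$. Therefore,
\begin{equation}\label{eq:product}
\E_*\prod_{l=1}^m\|\hat z(J_{ml})-\hat z\|_2^2\le\E_*\{Z^2+\const m/N\}^m\le\{\const m/N\}^m .
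\end{equation}

Let $S_m$ be the $m$th summand in \eqref{eq:Rhat}, multiplied by $\mathbf 1\{\hat z\in Q_r\}$. We have $(1+\kappa/m)^2m/N\le2(m/N+u/m)$ and $\sqrt m\le2^m$. Lemma~\ref{lem:deriv} and \eqref{eq:product} then give, for a constant $D_2\ge1$ that does not depend on $c_1$,
\[
(\E_*\|S_m\|_{[\kappa]}^2)^{1/2}\le\beta_m:=\sqrt u\,D_2^m\Bigl(\frac mN+\frac um\Bigr)^{(m-1)/2}.
\]
We take $D_2$ large enough that the same calculation applies with \eqref{eq:pilot} in place of \eqref{eq:product}. Choose $c_1$ small and $N_0$ large, so that $m_0+1\le\min\{N',N/(4D_2^2)\}$. For $m\le m_0+1$,
\begin{equation}\label{eq:beta}
\beta_m\le D_2\sqrt u\,2^{1-m}\Bigl(1+\frac{4D_2^2u}m\Bigr)^{m/2}\le D_2\sqrt u\,2^{1-m}e^{2D_2^2u}.
\end{equation}

On $\Omega$, the segment from $\hat z$ to $\tilde z$ lies in $Q_r$. Using \eqref{eq:lip} on $\Omega$ and the bound $2\le4Z/r$ on $\Omega^c$, we get
\[
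\|\mathbf 1\{\hat z\in Q_r\}R(\hat z)-R(\tilde z)\|_{[\kappa]}\le\const\,\kappa Z .
\]
Together with \eqref{eq:pilot}, \eqref{eq:beta} and Minkowski's inequality, this proves \eqref{eq:Rvar} with $D_3:=4D_2^2$.

By independence and multilinearity, on $\Omega$ the conditional mean $\E_*(\hat R\mid\hat z)$ is the Taylor polynomial of $R$ of degree $m_0$ at $\hat z$, evaluated at $\tilde z$. We bound its remainder by Lemma~\ref{lem:deriv} and \eqref{eq:pilot}, and use the Cauchy--Schwarz inequality on $\Omega^c$. This gives
\[
\|\E_*\hat R-R(\tilde z)\|_{[\kappa]}\le\beta_{m_0+1}+\bigl\{{\rm P}_*(\Omega^c)\,\E_*\|\hat R-R(\tilde z)\|_{[\kappa]}^2\bigr\}^{1/2}.
\]
After decreasing $c_1$, \eqref{eq:pilot} implies ${\rm P}_*(\Omega^c)\le\const4^{-m_0}$. Now \eqref{eq:Rbias} follows from \eqref{eq:Rvar} and \eqref{eq:beta}.
\end{proof}

\begin{lemma}\label{lem:what}
Let $\tilde w_{iq}:=P_K\tilde x_i^{\otimes q}$. If $K\ge1$ and $\log(eK)\le\const N$, then $\E_*\hat w_{iq}=\tilde w_{iq}$ and $\E_*\|\hat w_{iq}-\tilde w_{iq}\|_2^2\le\const K^d/N$ for $q=1,2$.
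\end{lemma}

\begin{proof}
The case $q=1$ follows from \eqref{eq:weyl} and \eqref{eq:eta}. For $q=2$, write $\eta_{ija}=y_a+\zeta_{ja}$ with $y_a:=\langle\tilde x_i,e_a\rangle$, and let $\bar\zeta_a$ be the average of $\zeta_{ja}$ over $J_3$. The coefficient of $e_a\otimes e_b$ in $\hat w_{i2}-\tilde w_{i2}$ is
\[
y_a\bar\zeta_b+y_b\bar\zeta_a+\frac1{N'(N'-1)}\sum_{j\ne k}\zeta_{ja}\zeta_{kb}.
\]
It has mean zero and variance at most $\const\{(y_a^2+y_b^2)/N+N^{-2}\}$. By \eqref{eq:weyl}, the sum of these variances is at most $\const K^d\{N^{-1}+N^{-2}\log(eK)\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $D_4:=D_3+1$. Choose $c_2\le1$ with $D_4c_2^2\le\min\{1/2,c_1\}$, and enlarge $N_0$ so that $c_2^2N_0\ge1$. For $N<N_0$ the claim is trivial, because $\rho_{n,N}^2\ge N_0^{-2\alpha}$. For $N\ge N_0$, we have $1\le K\le N$ and $K^{-2\alpha}\asymp\rho_{n,N}^2$.

We first show that
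\begin{equation}\label{eq:balance}
e^{D_4K^2/N}\,(n^{-1}+4^{-m_0})\,\frac{K^d}N\le\const K^{-2\alpha}.
\end{equation}
Put $\nu:=nN^{1-\alpha-d/2}$, so that $L=\log(e+\nu)$. By \eqref{eq:tuning},
\[
e^{D_4K^2/N}\frac{K^{2\alpha+d}}{nN}\le(e+\nu)^{1/2}\min\Bigl\{1,\frac{L^{\alpha+d/2}}\nu\Bigr\}\le\const .
\]
This handles the term $n^{-1}$. It also handles $4^{-m_0}$ if $m_0=\lceil\log(en)\rceil$. If instead $m_0=\lfloor c_1N\rfloor$, then
\[
e^{D_4K^2/N}4^{-m_0}K^{2\alpha+d}\le4(e/4)^{c_1N}N^{2\alpha+d}\le\const .
\]
This proves \eqref{eq:balance}.

Fix $q\in\{1,2\}$ and let $H_i:=(1+\|X_i\|_{H^1})^{2q}$. We claim that
\begin{equation}\label{eq:core}
\E_*\Bigl\|\hat\mu_q-\frac1n\sum_{i=1}^nP_KX_i^{\otimes q}\Bigr\|_2^2\le\const(K^{-2\alpha}+\varepsilon^2)\,\frac1n\sum_{i=1}^nH_i .
\end{equation}
Both terms inside the norm lie in the ball of radius $A^q$. Thus \eqref{eq:core} is immediate if $A\varepsilon/c_f>r/2$. In the opposite case, $\tilde z_i\in Q_{r/2}$ for all $i$, and it suffices to bound the error before projection onto the ball.

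For $w\in L^2(\M^q)$ with level components $w_\kappa$, write $\mathcal N(w):=\sum_\kappa\kappa^2\|w_\kappa\|_2^2$. Let $w_{iq}:=P_Kx_i^{\otimes q}$. Then
\[
\mathcal N(w_{iq})\le H_i,\qquad\|\tilde w_{iq}-w_{iq}\|_2\le\const\varepsilon,\qquad\mathcal N(\tilde w_{iq})\le\const(H_i+K^2\varepsilon^2).
\]
Since $R(z_i)w_{iq}=P_KX_i^{\otimes q}$, inequality \eqref{eq:lip} gives
\begin{equation}\label{eq:designbias}
\|R(\tilde z_i)\tilde w_{iq}-P_KX_i^{\otimes q}\|_2^2\le\const H_i\varepsilon^2 .
\end{equation}
Next consider
\[
W_i:=\hat R_i\hat w_{iq}-R(\tilde z_i)\tilde w_{iq}=\hat R_i(\hat w_{iq}-\tilde w_{iq})+\{\hat R_i-R(\tilde z_i)\}\tilde w_{iq}.
\]
The operator $\hat R_i$ preserves levels and is independent of $\hat w_{iq}$ under ${\rm P}_*$. By \eqref{eq:Rvar}, $\E_*\|\hat R_i\|_{[\kappa]}^2\le\const e^{D_4\kappa^2/N}$. Applying Lemmas~\ref{lem:Rhat} and~\ref{lem:what} level by level, we obtain
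\begin{align*}
\E_*\|W_i\|_2^2&\le\const\,e^{D_4K^2/N}\{K^d+\mathcal N(\tilde w_{iq})\}/N,\\
\|\E_*W_i\|_2^2&\le\const\,4^{-m_0}e^{D_4K^2/N}\mathcal N(\tilde w_{iq})/N .
\end{align*}
The $W_i$ are independent under ${\rm P}_*$. Hence, by \eqref{eq:balance},
\begin{align*}
\E_*\Bigl\|\frac1n\sum_iW_i\Bigr\|_2^2
&\le\frac1{n^2}\sum_i\E_*\|W_i\|_2^2+\frac1n\sum_i\|\E_*W_i\|_2^2\\
&\le\const\Bigl(K^{-2\alpha}\frac1n\sum_iH_i+K^{2-2\alpha-d}\varepsilon^2\Bigr).
\end{align*}
Since $K^{2-2\alpha-d}\le1$, this and \eqref{eq:designbias} prove \eqref{eq:core}.

Taking expectations and using \eqref{eq:trunc}, \eqref{eq:density} and Assumption~\ref{ass:process}, we get
\[
\E\Bigl\|\hat\mu_q-\frac1n\sum_iX_i^{\otimes q}\Bigr\|_2^2\le\const\rho_{n,N}^2,\qquad q=1,2.
\]
Also, $\|\hat\mu^{\otimes2}-\bar X_n^{\otimes2}\|_2\le2A\|\hat\mu-\bar X_n\|_2$. Removing negative eigenvalues is the $L^2$ projection onto the closed convex cone of positive-semidefinite kernels, which contains $C_n$. It therefore does not increase the error. \qed

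\subsection{Proof of Corollary~\ref{cor:upper}}

Since $\|X\|_2\le A$, we have $\E\|\bar X_n-\mu\|_2^2+\E\|C_n-C\|_2^2\le\const/n$. The remaining claims follow from the perturbation bounds $|\hat\lambda_k-\lambda_k|\le\|\hat C-C\|_2$ and $\|\hat\phi_k-\phi_k\|_2\le2\sqrt2\,\Gamma^{-1}\|\hat C-C\|_2$; see Lemmas 4.2 and 4.3 of \citet{Bosq2000}. \qed

\section{Proofs for lower bounds}

\subsection{Lemmas for lower bounds}

In this section $f\equiv1$, and $K$ denotes an integer chosen in each argument. If $\|X\|_\infty\le A/2$, then Assumption~\ref{ass:sampling} holds for Gaussian errors and also for binary responses $Y_{ij}\in\{-A/2,A/2\}$.

The group $G$ contains a circle subgroup $\{\tau_t:t\in\mathbb T\}$, where $\mathbb T:=\mathbb R/2\pi\mathbb Z$. This subgroup is abelian and acts effectively on the connected manifold $\M$, so its principal orbits are free. By the slice theorem \citep{Bredon1972}, some invariant open subset of $\M$ has coordinates $(\vartheta,v)\in\mathbb T\times(-2,2)^{d-1}$ in which
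\[
(\tau_tx)(\vartheta,v)=x(\vartheta+t,v).
\]
The density of $V$ in these coordinates is smooth, positive and independent of $\vartheta$.

Let $\psi$ be as in Assumption~\ref{ass:rich}, and let $e',e''$ be two of the basis functions orthogonal to $\mathcal E$. There is an integer $K_0\ge1$ such that, for every $x$ in the span of $\mathcal E$ and $e'$, the map $t\mapsto\tau_tx$ is a trigonometric polynomial of degree at most $K_0$. For $b>0$, call a function $h$ \emph{admissible} if $\|h\|_{H^\alpha}+\|h\|_\infty\le b$ and $t\mapsto\tau_th$ has no frequency in $[-K_0,K_0]$. Such an $h$ is orthogonal to $\mathcal E$ and to $e'$. We fix $b$ so small that $\psi+b_1e'+b_2e''+h$ has $H^\alpha$ norm at most $B$ and supremum norm at most $A/2$, whenever $|b_1|,|b_2|\le b$ and $h$ is admissible. Put $\psi_1:=\psi+be'$.

Fix a nonzero smooth function $0\le\chi\le1$ with compact support in $(0,1)^{d-1}$, and set $\chi:=1$ if $d=1$. Let
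\[
F(\vartheta):=\frac1K\sum_{|k|<K}\Bigl(1-\frac{|k|}K\Bigr)e^{\ii k\vartheta}
\]
be the normalized Fej\'er kernel. For $\omega\in\{0,1\}^{K^d}$, define
\[
U_\omega(\vartheta,v):=e^{2\ii K\vartheta}\sum_{a=0}^{K-1}\ \sum_{c\in\{0,\ldots,K-1\}^{d-1}}\omega_{ac}\,F\Bigl(\vartheta-\frac{2\pi a}K\Bigr)\chi(Kv-c).
\]
With $\delta:=c_3K^{-\alpha}$, our perturbations are
\[
h_\omega:=\delta\operatorname{Re}U_\omega,\qquad h_*(\vartheta,v):=\delta\chi(v)\cos(K\vartheta),
\]
extended by zero to $\M$.

\begin{lemma}\label{lem:bumps}
If $c_3$ is small enough, then for every $K>K_0$ the functions $h_\omega$ and $\pm h_*$ are admissible, and
\[
\|h_*\|_2^2\ge\const\delta^2,\qquad\|h_\omega-h_{\omega'}\|_2^2\ge\const\,\delta^2K^{-d}\sum_{a,c}|\omega_{ac}-\omega'_{ac}| .
\]
Moreover, $t\mapsto\tau_tU_\omega$ extends to an entire function with $\|\tau_{t+\ii u}U_\omega\|_\infty\le e^{-Ku}$ for real $t$ and $u\ge0$.
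\end{lemma}

\begin{proof}
The $K$ translates of $F$ are nonnegative and sum to one, so $|U_\omega|\le1$. The frequencies of $U_\omega$ in $\vartheta$ lie in $(K,3K)$. Thus $e^{-\ii K\vartheta}U_\omega$ is a polynomial in $e^{\ii\vartheta}$, and the last claim follows from the maximum principle.

By Bernstein's inequality for trigonometric polynomials, the derivatives of order $k$ of $h_\omega$ and $h_*$ are $O(\delta K^k)$ for each fixed $k$. Interpolating between $L^2$ and a Sobolev space of even integer order, we find that their $H^\alpha$ norms are at most $\const\delta K^\alpha=\const c_3$. This proves admissibility.

For real $y_0,\ldots,y_{K-1}$, put $\hat y_k:=\sum_ay_ae^{-2\pi\ii ka/K}$. By Parseval's identity,
\[
\frac1{2\pi}\int_{\mathbb T}\Bigl|\sum_ay_aF\Bigl(\vartheta-\frac{2\pi a}K\Bigr)\Bigr|^2{\rm d}\vartheta
=\frac1{K^2}\sum_{k=0}^{K-1}|\hat y_k|^2\Bigl\{\Bigl(1-\frac kK\Bigr)^2+\Bigl(\frac kK\Bigr)^2\Bigr\}\ge\frac1{2K}\sum_ay_a^2 .
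\]
The functions $\chi(Kv-c)$ have disjoint supports and squared integrals of order $K^{1-d}$. Also, $\|\operatorname{Re}U\|_2^2=\|U\|_2^2/2$ when $U$ has only positive frequencies. This gives the bound for $h_\omega-h_{\omega'}$. The bound for $h_*$ is immediate.
\end{proof}

Let $\mathbb P_h$ be the law of the data of one subject when $X=\psi_1+h$, the errors are Gaussian and $g=\tau_t$ with $t$ uniform on $\mathbb T$. For $h=0$ and given $t$, the data $(\mathbf s,\mathbf y)$ have density
\[
p_t(\mathbf s,\mathbf y):=\prod_{j=1}^N\varphi_\sigma(\epsilon_j(t)),\qquad\epsilon_j(t):=y_j-(\tau_t\psi_1)(s_j),
\]
where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. This is an entire $2\pi$-periodic function of $t$. For real $t$ and $|u|\le1$, the numbers $\Delta_j:=(\tau_{t+\ii u}\psi_1-\tau_t\psi_1)(s_j)$ satisfy $|\Delta_j|\le\const|u|$, and
\[
\frac{p_{t+\ii u}}{p_t}=\exp\Bigl[\sigma^{-2}\sum_j\{\epsilon_j(t)\Delta_j-\Delta_j^2/2\}\Bigr].
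\]
Given $\mathbf s$, the fourth absolute moment of this ratio under $p_t$ is at most $\exp(10\sigma^{-2}\sum_j|\Delta_j|^2)$. Writing $\E_t$ for expectation under $p_t$, we conclude that, for some $D_5$,
\begin{equation}\label{eq:complex}
\bigl(\E_t|p_{t+\ii u}/p_t|^4\bigr)^{1/4}\le e^{D_5Nu^2},\qquad|u|\le1 .
\end{equation}

\begin{lemma}\label{lem:two}
If $0<u\le1$ and $Ku\ge1$, then the $L^1$ distance between the densities of $\mathbb P_{h_*}$ and $\mathbb P_{-h_*}$ is at most $8\exp(D_5Nu^2-Ku)$. If binary responses are used instead of Gaussian errors and $K>NK_0$, then the two laws are equal.
\end{lemma}

\begin{proof}
Let $\hat p_k:=(2\pi)^{-1}\int_{\mathbb T}p_te^{-\ii kt}\,{\rm d}t$. Moving the contour to $t-\ii u\operatorname{sign}(k)$ and using \eqref{eq:complex}, we get $\|\hat p_k\|_{L^1}\le\exp(D_5Nu^2-|k|u)$. Hence the average
\[
\bar p_t:=\frac1K\sum_{a=0}^{K-1}p_{t+2\pi a/K}=\sum_{l\in\mathbb Z}\hat p_{lK}\,e^{\ii lKt}
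\]
satisfies $\|\bar p_t-\hat p_0\|_{L^1}\le4\exp(D_5Nu^2-Ku)$.

Since $t\mapsto\tau_th_*$ has period $2\pi/K$, the density of $\mathbb P_{\pm h_*}$ equals
\[
\frac1{2\pi}\int_{\mathbb T}\bar p_t\bigl(\mathbf s,\ \mathbf y\mp(\tau_th_*)(\mathbf s)\bigr)\,{\rm d}t .
\]
Replacing $\bar p_t$ by $\hat p_0$ changes each density by at most $4\exp(D_5Nu^2-Ku)$ in $L^1$. The two resulting densities coincide, because $\tau_{t+\pi/K}h_*=-\tau_th_*$. This proves the first claim.

For binary responses, the density given $t$ is
\[
2^{-N}\prod_{j=1}^N\bigl[1+4A^{-2}y_j\{(\tau_t\psi_1)(s_j)\pm(\tau_th_*)(s_j)\}\bigr].
\]
On expanding the product, only terms with an odd number of factors $\tau_th_*$ depend on the sign. Every frequency in $t$ of such a term is within $NK_0<K$ of an odd multiple of $K$, and so is nonzero. These terms integrate to zero over $\mathbb T$.
\end{proof}

Lemma~\ref{lem:two} produces the factor $\log(en)$. To obtain $L$ when it is much smaller than $\log(en)$, we need many hypotheses.

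\begin{lemma}\label{lem:chi}
If $N\delta^2\le\sigma^2$ and $0<u\le1$, then
\[
{\rm KL}(\mathbb P_{h_\omega},\mathbb P_0)\le\const N\delta^2\bigl\{N\delta^2+(1+Nu^2)\exp(2D_5Nu^2-2Ku)\bigr\}.
\]
\end{lemma}

\begin{proof}
We work under the joint law of $(t,\mathbf s,\mathbf y)$ for $h=0$. Define
\[
S(t):=\frac\delta{\sigma^2}\sum_j\epsilon_j(t)(\tau_tU_\omega)(s_j),\qquad
I:=\frac1{\sigma^2}\sum_j(\tau_th_\omega)(s_j)^2\le\frac{N\delta^2}{\sigma^2}\le1,
\]
and $\Lambda:=\exp\{\operatorname{Re}S(t)-I/2\}$. Then ${\rm d}\mathbb P_{h_\omega}/{\rm d}\mathbb P_0=\E(\Lambda\mid\mathbf s,\mathbf y)$. Given $(t,\mathbf s)$, the variable $\operatorname{Re}S(t)$ is $N(0,I)$, so
\[
\E\{\Lambda-1-\operatorname{Re}S(t)\}^2=\E(e^I-1-I)\le N^2\delta^4/\sigma^4 .
\]
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence and using Jensen's inequality, we obtain
\begin{equation}\label{eq:chi}
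{\rm KL}(\mathbb P_{h_\omega},\mathbb P_0)\le2N^2\delta^4/\sigma^4+2\,\E\bigl|\E\{S(t)\mid\mathbf s,\mathbf y\}\bigr|^2 .
\end{equation}

The function $S(t)p_t$ is entire and periodic, so its integral over $\mathbb T$ is unchanged when $t$ is replaced by $t+\ii u$. Consequently,
\[
\E\{S(t)\mid\mathbf s,\mathbf y\}=\frac{\int_{\mathbb T}S(t)p_t\,{\rm d}t}{\int_{\mathbb T}p_t\,{\rm d}t}=\E\Bigl\{S(t+\ii u)\frac{p_{t+\ii u}}{p_t}\Bigm|\mathbf s,\mathbf y\Bigr\}.
\]
Since $\epsilon_j(t+\ii u)=\epsilon_j(t)-\Delta_j$, Lemma~\ref{lem:bumps} gives
\[
\{\E|S(t+\ii u)|^4\}^{1/4}\le\const\,\delta e^{-Ku}(\sqrt N+Nu).
\]
By Jensen's inequality, the Cauchy--Schwarz inequality and \eqref{eq:complex}, the last term in \eqref{eq:chi} is at most $\const N\delta^2(1+Nu^2)\exp(2D_5Nu^2-2Ku)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:minimax} and~\ref{thm:template}}

The upper bounds follow from Corollary~\ref{cor:upper} and Theorem~\ref{thm:upper}, since $\bar X_n=\mu$ on $\mathcal P_0$. For the lower bounds we use three standard facts \citep[Theorems 2.2 and 2.5 and Lemma 2.9]{Tsybakov2009}:
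\begin{itemize}
\item Two hypotheses at distance $\beta$ whose laws have total variation distance at most $1/2$ force a squared risk of order $\beta^2$.
\item The same holds for hypotheses $0,1,\ldots,J$, with $J\ge2$, at mutual distances at least $\beta$, if their divergences from hypothesis $0$ are at most $(\log J)/10$.
\item For $K\ge8$, there are $J+1$ points of $\{0,1\}^{K^d}$, including $0$, with $J\ge2^{K^d/8}$ and mutual Hamming distances at least $K^d/8$.
\end{itemize}
Steps 1--4 concern the templates $\psi_1+h$. By Lemmas~\ref{lem:orbit} and~\ref{lem:bumps}, the hypotheses in each of these steps are separated in $d_G$ by $\const\delta$. Let $D:=\max\{D_5+3,K_0+1,8\}$, $\ell:=\log(en)$ and $c_0:=\min\{1,\alpha-1\}$.

\emph{Step 1: the regression term.} Take $g_i={\rm id}$, Gaussian errors, the perturbations $h_\omega$ and $K:=\lceil D(nN)^{1/(2\alpha+d)}\rceil$. The divergence of the whole sample from the hypothesis $\omega=0$ is at most $nN\delta^2/(2\sigma^2)\le c_3^2K^d/(2\sigma^2)$. For small $c_3$, the risk is therefore at least $\const(nN)^{-2\alpha/(2\alpha+d)}$.

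\emph{Step 2: the term $N^{-2\alpha}$.} From now on $g_i=\tau_{t_i}$ with i.i.d.\ uniform $t_i$. Take binary responses, the perturbations $\pm h_*$ and $K:=NK_0+1$. The two laws are equal by Lemma~\ref{lem:two}, so the risk is at least $\const N^{-2\alpha}$.

\emph{Step 3: the term $(NL)^{-\alpha}$ when $L\le c_0\log N$.} Take Gaussian errors, the perturbations $h_\omega$, $K:=\lceil D\sqrt{NL}\rceil$ and $u:=\sqrt{L/N}\le1$. Then $N\delta^2\le c_3^2N^{1-\alpha}\le c_3^2e^{-L}$, and
\[
(1+Nu^2)\exp(2D_5Nu^2-2Ku)\le(1+L)e^{-6L}\le e^{-L}.
\]
Also, $nN\le e^LN^{\alpha+d/2}\le e^LK^{2\alpha+d}$. For $c_3\le\min\{1,\sigma\}$, Lemma~\ref{lem:chi} gives
\[
n\,{\rm KL}(\mathbb P_{h_\omega},\mathbb P_0)\le\const\,nN\delta^2e^{-L}\le\const\,c_3^2K^d .
\]
For small $c_3$, the risk is at least $\const(NL)^{-\alpha}$.

\emph{Step 4: the term $(NL)^{-\alpha}$ when $L>c_0\log N$.} In this case
\[
\ell\le1+L+(\alpha+d/2-1)\log N\le\const L .
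\]
If $\ell>N$, then $(NL)^{-\alpha}\le\const N^{-2\alpha}$, and Step 2 suffices. If $\ell\le N$, take Gaussian errors, the perturbations $\pm h_*$, $K:=\lceil D\sqrt{N\ell}\rceil$ and $u:=\sqrt{\ell/N}$. By Lemma~\ref{lem:two}, the $L^1$ distance for one subject is at most $8e^{-3\ell}\le1/n$. The total variation distance for $n$ subjects is thus at most $1/2$. The risk is at least $\const(N\ell)^{-\alpha}\ge\const(NL)^{-\alpha}$.

Steps 1--4 prove the lower bound in Theorem~\ref{thm:template}.

\emph{Step 5: mean, covariance and eigenfunction.} In each construction above, replace the template by $X=\psi+\zeta(be'+h)$, where $\zeta$ is uniform on $\{0,1\}$. The law of one subject becomes an equal mixture of its previous law and a law that does not depend on $h$. By convexity, all bounds on divergences and distances between laws remain valid. Now
\[
\mu=\psi+\frac{be'+h}2,\qquad C=\frac{(be'+h)^{\otimes2}}4,\qquad\phi_1=\frac{be'+h}{(b^2+\|h\|_2^2)^{1/2}},\qquad\lambda_1-\lambda_2\ge\frac{b^2}4 .
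\]
It follows that
\[
be'+h=2(\mu-\psi)=\frac4b\,Ce'=\frac{b\,\phi_1}{\langle\phi_1,e'\rangle},\qquad|\langle\phi_1,e'\rangle|\ge2^{-1/2}.
\]
Thus $h$ is a Lipschitz function of each of $\mu$, $C$ and $\pm\phi_1$. The three risks are at least $\const\rho_{n,N}^2$, provided that $\Gamma\le b^2/4$.

\emph{Step 6: the term $n^{-1}$.} Take $g_i={\rm id}$, Gaussian errors and $X=\psi+b(\zeta_1e'+\zeta_2e''/2)$. Here $(\zeta_1,\zeta_2)\in\{-1,1\}^2$ has probabilities $(1+\theta\zeta_1+\theta\zeta_1\zeta_2)/4$, with $\theta=0$ or $\theta=1/(4\sqrt n)$. Even if the $X_i$ are observed, the divergence between the two samples is at most $2n\theta^2=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. The mean is $\psi+b\theta e'$, and the covariance matrix in the basis $e',e''$ is
\[
b^2\begin{pmatrix}1-\theta^2&\theta/2\\ \theta/2&1/4\end{pmatrix}.
\]
Its eigengap exceeds $b^2/4$. Its leading eigenvector makes an angle $\beta$ with $e'$, where $\tan2\beta=\theta/(3/4-\theta^2)$. All three targets therefore differ by order $n^{-1/2}$ between the two hypotheses.

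It remains to verify the two additional assertions. Move all locations of subject $i$ by an independent Haar-distributed element of $G$. This produces the same model with $f\equiv1$ and i.i.d.\ Haar orientations, and cannot increase any divergence or total variation distance. Finally, suppose that $\ell\le N$. Then $L\le\log(e+n)\le2N$, so $N^{-2\alpha}\le\const(NL)^{-\alpha}$ and Step 2 is not needed. All other steps use Gaussian errors. \qed

\subsection{Proof of Corollary~\ref{cor:phase}}

With $\nu=nN^{1-\alpha-d/2}$, the ratio of $(NL)^{-\alpha}$ to $(nN)^{-2\alpha/(2\alpha+d)}$ is $\nu^{2\alpha/(2\alpha+d)}/\log^\alpha(e+\nu)$. These two terms therefore exchange dominance at $N\asymp n^{2/(2\alpha+d-2)}$. If $N\lesssim\log n$, then $L\asymp\log n$ and $N^{-2\alpha}$ dominates all other terms. If $N\gtrsim\log n$, then $N^{-2\alpha}\lesssim(NL)^{-\alpha}$.

The term $(nN)^{-2\alpha/(2\alpha+d)}$ is $O(n^{-1})$ exactly when $N\gtrsim n^{d/(2\alpha)}$. For $d\ge2$, this condition also gives $N^{-\alpha}\lesssim n^{-1}$, which controls the other two terms of $\rho_{n,N}^2$.

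For $d=1$, we have $L\asymp\log n$ whenever $N\le n^{1/\alpha}\log n$, and $N^{-\alpha}=o(n^{-1})$ for larger $N$. Thus $(NL)^{-\alpha}\lesssim n^{-1}$ exactly when $N\gtrsim n^{1/\alpha}/\log n$, and the other two terms are then $o(n^{-1})$.

This proves the table and the threshold. The same comparisons give $n\rho_{n,N}^2\to0$ if $N/N^*\to\infty$, so the final assertion follows from Theorem~\ref{thm:upper}.

Now suppose that the orientations are known. Steps 1, 5 and 6 show that $N\gtrsim n^{d/(2\alpha)}$ is necessary for a risk of order $n^{-1}$. Conversely, under this condition, replace $\hat R_i$ by $g_i^{-1}$ and take $K=n^{1/(2\alpha)}$. Lemma~\ref{lem:what}, \eqref{eq:trunc} and \eqref{eq:density} then give a risk of order $n^{-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:degenerate}}

Take $\psi_1(\vartheta):=K\delta\cos\vartheta$ and $h_*(\vartheta):=\delta\cos(K\vartheta)$, with $\delta=c_3K^{-\alpha}$. For small $c_3\le1$, both $\psi_1+h_*$ and $\psi_1-h_*$ lie in the Sobolev ball. For this $\psi_1$, inequality \eqref{eq:complex} and the first claim of Lemma~\ref{lem:two} hold with $D_5$ replaced by $D_6K^2\delta^2$, where $D_6$ depends only on $\sigma$.

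Let $D:=D_6+3$, $\ell:=\log(en)$, $K:=\lceil D(N\ell)^{1/(2\alpha)}\rceil$ and $u:=D\ell/K$. The condition on $N$ gives $u\le1$. Moreover, $K^2\delta^2Nu^2\le c_3^2D^{2-2\alpha}\ell\le\ell$. The $L^1$ distance for one subject is therefore at most $8e^{-3\ell}\le1/n$. Since $K|e^{\ii t}-1|\ge|e^{\ii Kt}-1|$,
\[
d_G(\psi_1+h_*,\psi_1-h_*)^2=\frac{\delta^2}2\min_t\bigl\{K^2|e^{\ii t}-1|^2+|e^{\ii Kt}+1|^2\bigr\}\ge2\delta^2 .
\]
As $\delta^2\asymp(N\ell)^{-1}$, the two-hypothesis bound completes the proof. \qed

\end{document}
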